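\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cond}{\operatorname{Cond}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sS}{{\mathsf S}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}

\begin{document}
\title{The Exact Failure Exponent of Gaussian Erasure Robust Frames}
\author{Claude}
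\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame is numerically erasure-robust if all its subframes of a given size are well conditioned. Wang proved that, for every $\tau>0$, all subframes with $(1+\delta)n$ vectors of a Gaussian frame of fixed redundancy in $\R^n$ obey dimension-free frame bounds, except with probability $e^{-\tau n}$. We determine the asymptotically optimal bounds in this theorem for every redundancy, every $\delta$ and every $\tau$. More generally, we compute the exponential rate of the probability that one subframe has both a small lower bound and a large upper bound. This yields the upper tail rate and the almost sure limit of the worst case condition number. The rates are given by a variational formula of Parisi type. The proof rests on exact asymptotics for the fractional moments of a random integral over a Stiefel manifold.
\end{abstract}
\maketitle

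\section{Introduction}

We identify a frame of $N$ vectors in $\R^n$ with the $n\times N$ matrix $F$ having these vectors as columns. Its optimal frame bounds are the squares of the extreme singular values $\sigma_n(F)\le\sigma_1(F)$. When only the coefficients indexed by $S\subseteq\{1,\dots,N\}$ survive transmission, a signal must be recovered from the submatrix $F_S$. Following Fickus and Mixon \cite{FM}, we call $F$ a $(K,\alpha,\beta)$-{\em NERF} (numerically erasure-robust frame) if
$$
 \alpha\le\sigma_n(F_S)\le\sigma_1(F_S)\le\beta\qquad\text{whenever }|S|=K.
$$
The worst case condition number
$$
 \Cond_K(F)=\max_{|S|=K}\frac{\sigma_1(F_S)}{\sigma_n(F_S)}
$$
is then at most $\beta/\alpha$. The best $\alpha$ and $\beta$ do not determine it, because they may come from different sets $S$.

Throughout, $F=A/\sqrt n$, where $A=[\va_1,\dots,\va_N]$ has independent standard normal entries, and
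$$
 N/n\to\lambda,\qquad K/n\to\kappa,\qquad 1<\kappa<\lambda .
$$
Fickus and Mixon showed that such frames tolerate erasure rates up to about $15\%$. Wang \cite[Theorems 1.1 and 3.1]{W} removed this restriction: for all $\lambda,\kappa$ and $\tau>0$ there are $\alpha,\beta>0$ such that $F$ fails to be a $(K,\alpha,\beta)$-NERF with probability at most $e^{-\tau n}$. His constants come from a net on the sphere and a union bound over $S$. Han and Xu \cite{HX} studied related robustness properties of Gaussian matrices. Sharp results on the typical size of $\min_S\sigma_n(F_S)$ are known at the two ends of the parameter range. See \cite{Sh,WHY} for its logarithmic asymptotics when $(K-n+1)\log n=o(n)$, and \cite[Theorem 7.1]{CS} for random unit vectors with $N/n\to\infty$.

In this paper we find the optimal constants in Wang's theorem as functions of the failure exponent $\tau$, and we solve the same problem for the condition number. The answer needs some notation. Let $g$ be standard normal in $\R^d$. For $f:\R^d\to\R$, $\gamma>0$ and symmetric matrices $\Sigma\succeq0$, $C\succ0$, put
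$$
 T_{\gamma,\Sigma}f(x)=\frac1\gamma\log\E e^{\gamma f(x+\Sigma^{1/2}g)},\qquad
 f^C(x)=\sup_z\Bigl\{f(x+z)-\frac12z^TC^{-1}z\Bigr\}.
$$
A {\em scheme} $\pi$ consists of numbers $1=\gamma_1<\dots<\gamma_k$ (with $k$ arbitrary), matrices $\Sigma_1,\dots,\Sigma_k\succeq0$ with sum $I$, and a matrix $C\succ0$. With $D_j=C+\sum_{i>j}\gamma_i\Sigma_i$, define
$$
 \cP_\pi(f)=T_{\gamma_1,\Sigma_1}\cdots T_{\gamma_k,\Sigma_k}f^C(0),\qquad
 \cS_\pi=\sum_{j=1}^k\frac1{2\gamma_j}\log\frac{\det D_{j-1}}{\det D_j}.
$$
For a continuous $u:\R^d\to\R$ let
\begin{equation}\label{Lambda}
 \Lambda(u)=\inf_{t\in\R,\ \pi}\bigl\{\kappa t+\lambda\cP_\pi\bigl((u-t)_+\bigr)+\cS_\pi\bigr\},
\end{equation}
where the value $+\infty$ is allowed. Taking $d=1$ in the first line below and $d=2$ in the second, set
\begin{gather*}
 J_-(\alpha)=\sup_{s\ge0}\{-s\alpha^2-\Lambda(-sx^2)\},\qquad
 J_+(\beta)=\sup_{s\ge0}\{s\beta^2-\Lambda(sx^2)\},\\
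 J(\alpha,\beta)=\sup_{s_1,s_2\ge0}\{s_1\beta^2-s_2\alpha^2-\Lambda(s_1x_1^2-s_2x_2^2)\}.
\end{gather*}

\begin{theo}\label{main}
The functions $J_-,J_+,J$ are finite and continuous for $\alpha,\beta>0$. With $S$ ranging over the sets of size $K$,
\begin{align*}
 \Prob\bigl(\sigma_n(F_S)\le\alpha\text{ for some }S\bigr)&=e^{-nJ_-(\alpha)+o(n)},\\
 \Prob\bigl(\sigma_1(F_S)\ge\beta\text{ for some }S\bigr)&=e^{-nJ_+(\beta)+o(n)},\\
 \Prob\bigl(\sigma_n(F_S)\le\alpha\text{ and }\sigma_1(F_S)\ge\beta\text{ for some }S\bigr)&=e^{-nJ(\alpha,\beta)+o(n)}.
\end{align*}
\end{theo}

\begin{coro}\label{cor}
{\rm(a)} For each $\tau>0$ the equations $J_-(\alpha_\tau)=J_+(\beta_\tau)=\tau$ have unique positive solutions. If $\alpha<\alpha_\tau$ and $\beta>\beta_\tau$, then for all large $n$ the frame $F$ is a $(K,\alpha,\beta)$-NERF with probability at least $1-e^{-\tau n}$. If $\alpha>\alpha_\tau$ or $\beta<\beta_\tau$, this is false for all large $n$.

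{\rm(b)} For every $\rho\ge1$,
$$
 \lim_{n\to\infty}\frac1n\log\Prob\bigl(\Cond_K(F)\ge\rho\bigr)=-\min_{\alpha>0}J(\alpha,\rho\alpha).
$$

{\rm(c)} Almost surely, $\Cond_K(F)\to\sup\{\beta/\alpha:J(\alpha,\beta)=0\}<\infty$.
\end{coro}

Unlike the estimates of \cite{W}, these statements are asymptotic in $n$. The constants are not in closed form, but every choice of $s$, $t$ and $\pi$ gives a valid bound, as we illustrate at the end.

The main ingredient is a formula for fractional moments. Fix $d$. Let $\cV_n$ be the set of $n\times d$ matrices with orthonormal columns, with Haar probability measure $dV$, and put
$$
 Z_n(f)=\int_{\cV_n}\exp\Bigl(\sum_{i\le N}f(V^T\va_i)\Bigr)dV .
$$
Given $0<m<1$, a {\em path} $Q$ consists of numbers $m=\zeta_1<\dots<\zeta_{k+1}=1$ and matrices $0=Q_0\preceq Q_1\preceq\dots\preceq Q_{k+1}=I$. We regard it as the function on $[0,1)$ equal to $0$ on $[0,m)$ and to $Q_j$ on $[\zeta_j,\zeta_{j+1})$. For a path we write $D_j=\sum_{i=j+1}^{k+1}\zeta_i(Q_i-Q_{i-1})$ and
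\begin{gather*}
 \sP_Q(f)=T_{\zeta_1,Q_1-Q_0}\cdots T_{\zeta_{k+1},Q_{k+1}-Q_k}f(0),\\
 \sS(Q)=\frac12\log\det D_k+\sum_{j=1}^k\frac1{2\zeta_j}\log\frac{\det D_{j-1}}{\det D_j}\qquad(Q_k\prec I).
\end{gather*}

\begin{theo}\label{frac}
For every bounded Lipschitz $f:\R^d\to\R$ and $0<m<1$,
$$
 \lim_{n\to\infty}\frac1{mn}\log\E Z_n(f)^m=\inf_{Q:\ Q_k\prec I}\{\lambda\sP_Q(f)+\sS(Q)\}.
$$
\end{theo}

For $d=1$, $Z_n(f)$ is the partition function of the spherical perceptron. Its typical value, which formally corresponds to $m=0$, was recently determined in \cite{OA}; see \cite{CM} for further work on this model. Montanari and Zhou \cite[Conjecture 2.1]{MZ} proposed a continuous form of the functional $\lambda\cP_\pi+\cS_\pi$, without the lower bound on the $\gamma_j$, to describe the typical maximum over $\cV_n$. Related formulas for spherical vector spin glasses and for norms of Gaussian matrices appear in \cite{Ch,Norms}. These works concern typical values. The question raised by Wang's theorem concerns exponentially rare matrices, and for the condition number it couples two directions through a common set $S$ of prescribed size.

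Our methods come from spin glass theory. The upper bound in Theorem \ref{frac} adapts Mourrat's contact point argument \cite{M1,M2}, and the lower bound follows the cavity scheme of Aizenman, Sims and Starr \cite{ASS}. Both use Panchenko's ultrametricity and synchronization theorems \cite{Pbook,Pvec}. For Ising spin glasses, fractional moments were computed and applied to large deviations in \cite{T,CGKLM}.

\section{Fractional Moments of a Random Integral: Exact Asymptotics}

By uniform approximation we may assume in this section that $f$ is smooth with bounded derivatives. We write $\bar Q(u)=\int_u^1Q$. If $D$ and $D+\gamma\Sigma$ are both positive definite or both negative definite, Gaussian integration gives
\begin{equation}\label{gauss}
 T_{\gamma,\Sigma}\bigl(-\tfrac12x^TD^{-1}x\bigr)=-\tfrac12x^T(D+\gamma\Sigma)^{-1}x-\frac1{2\gamma}\log\frac{\det(D+\gamma\Sigma)}{\det D}.
\end{equation}

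\begin{lem}\label{mono}
The map $Q\mapsto\sP_Q(f)$ is Lipschitz for the $L^1$ distance. If $\bar Q(u)\succeq\bar Q'(u)$ for all $u$, then $\sP_Q(f)\le\sP_{Q'}(f)$.
\end{lem}

\begin{proof}
Put both paths on a common grid. Let $\Phi_{k+1}=f$ and $\Phi_{j-1}=T_{\zeta_j,Q_j-Q_{j-1}}\Phi_j$. Consider the Markov chain with $X_0=0$ whose $j$th increment has the law $N(0,Q_j-Q_{j-1})$ reweighted by $\exp\zeta_j(\Phi_j(X_j)-\Phi_{j-1}(X_{j-1}))$. Then $\nabla\Phi_j(X_j)$ is a martingale bounded by $\|\nabla f\|_\infty$, so its second moment matrices $M_j$ are bounded and increase with $j$.

Let $H_j=\E\nabla^2\Phi_j(X_j)$. By the heat equation, the derivative of $\Phi_0(0)$ in the $j$th covariance matrix is $\frac12(H_j+\zeta_jM_j)=\frac12(H_{j-1}+\zeta_jM_{j-1})$. Hence its derivative in $Q_j$ is $-\frac12(\zeta_{j+1}-\zeta_j)M_j$, which gives the Lipschitz bound. After summation by parts, the derivative along the segment from $Q'$ to $Q$ is
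$$
 -\frac12\sum_{j=1}^k\tr\bigl[(M_j-M_{j-1})(\bar Q(\zeta_j)-\bar Q'(\zeta_j))\bigr]\le0,
$$
where $M_0$ is replaced by $0$.
\end{proof}

We now state the two results that we quote from spin glass theory.

\smallskip\noindent{\bf Cascades} \cite[Sections 2.2, 2.3 and 4.2]{Pbook}. The Ruelle cascade with parameters $0<\zeta_1<\dots<\zeta_k<1$ is a family of random weights $w_\omega$, $\omega\in\mathbb N^k$, whose sum $W$ satisfies $\E|\log W|<\infty$. Put $v_\omega=w_\omega/W$. Attach to each vertex $(\omega_1,\dots,\omega_j)$, $1\le j\le k$, an independent copy of a random mark $\xi_j$. Let $X_k$ be a function of $(\xi_1,\dots,\xi_k)$ with $\E e^{|X_k|}<\infty$, let $X^\omega$ be its value on the marks along $\omega$, and set $X_{j-1}=\zeta_j^{-1}\log\E_{\xi_j}e^{\zeta_jX_j}$. Then $(w_\omega e^{X^\omega-X_0})$ has the law of $(w_\omega)$, up to a relabeling of the tree. In particular
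\begin{equation}\label{rpc}
 \E\log\sum_\omega v_\omega e^{X^\omega}=X_0,\qquad
 \E\Bigl|\log\sum_\omega v_\omega e^{X^\omega}-X_0\Bigr|\le2\E|\log W|.
\end{equation}
Two leaves drawn independently with probabilities proportional to $v_\omega e^{X^\omega}$ agree in their first $j$ coordinates with averaged probability $1-\zeta_j$. We denote this event by $\{\omega^1\wedge\omega^2\ge j\}$.

\smallskip\noindent{\bf Synchronization} \cite[Theorem 4]{Pvec}, \cite[Theorems 2.13--2.17]{Pbook}. Let $\cC_1,\cC_2,\dots$ list the nonempty finite products of the functions $R\mapsto z^TR^{\circ i}z$, where $i\ge1$, $z\in\mathbb Q^d$, $|z|\le1$, and $R^{\circ i}$ is the entrywise power. Let $(R_{\ell\ell'})_{\ell,\ell'\ge1}$ be a jointly exchangeable positive semidefinite array of $d\times d$ blocks with $R_{\ell\ell}=I$. Suppose that the Ghirlanda--Guerra identities
\begin{equation}\label{GG}
 l\,\E\phi\,\cC_p(R_{1,l+1})=\E\phi\;\E\cC_p(R_{12})+\sum_{\ell=2}^l\E\phi\,\cC_p(R_{1\ell})
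\end{equation}
hold for all $p,l$ and all continuous functions $\phi$ of $(R_{\ell\ell'})_{\ell,\ell'\le l}$. Then $(R_{\ell\ell'})_{\ell\ne\ell'}$ has the law of $(Q^*(U_{\ell\ell'}))$ for some nondecreasing function $Q^*$ on $[0,1)$ with symmetric values between $0$ and $I$. Here $(U_{\ell\ell'})$ is the overlap array of the continuous cascade. Its entries are uniform on $[0,1]$, and for a path $Q$ the array $(Q(U_{\ell\ell'}))$ has the law of $(Q_{\omega^\ell\wedge\omega^{\ell'}})$ with leaves drawn from $(v_\omega)$.

\smallskip
We apply these results to the following {\em system}. Fix $m=\zeta_1<\dots<\zeta_k<1$. The parameters are the dimension $n$, a number $s$ of columns, matrices $Y_1,\dots,Y_k\succeq0$, and $x\in\R^r$. The mark at depth $j$ contains an $n\times d$ matrix $G_j$ with independent $N(0,Y_j)$ rows. The mark at depth one also contains independent standard normal vectors $\va_1,\va_2,\dots$ and independent centered Gaussian fields $H_p$ on $\cV_n$ with covariance $\cC_p(V^TV')$. These fields exist, and have variance at most one, because $z^T(V^TV')^{\circ i}z$ is the inner product of the tensors $\sum_bz_b\vv_b^{\otimes i}$ formed from the columns of $V$ and of $V'$. Using the marks along $\omega$, put
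$$
 H(\omega,V)=\sum_{i\le s}f(V^T\va_i)+\sum_{p\le r}x_pH_p(V)+\sum_{j\le k}\Bigl(\sqrt n\tr V^TG_j-\frac n2\tr Y_j\Bigr),
$$
$$
 \Psi_n(s,Y,x)=\E\log\sum_\omega v_\omega\int e^{H(\omega,V)}dV .
$$
By \eqref{rpc}, $\Psi_n(N,0,0)=m^{-1}\log\E Z_n(f)^m$.

Let $\inner{\cdot}$ denote the average over independent samples $(\omega^\ell,V^\ell)$ from the probability measure proportional to $v_\omega e^{H}dV$. Define $R_{\ell\ell'}=1_{\{\omega^\ell\wedge\omega^{\ell'}\ge1\}}(V^\ell)^TV^{\ell'}$. Gaussian integration by parts gives
\begin{gather}
 \partial_{x_p}\Psi_n=x_p\bigl(\cC_p(I)-\E\inner{\cC_p(R_{12})}\bigr),\label{dx}\\
 \frac{d}{dt}\Big|_{t=0+}\Psi_n(Y_j+tzz^T)=-\frac n2\E\inner{z^TR_{12}z\,1_{\{\omega^1\wedge\omega^2\ge j\}}}.\label{dY}
\end{gather}
The factor multiplying $x_p$ in \eqref{dx} lies in $[0,2]$. Thus $x$ changes $\Psi_n$ by at most $|x|^2$, while one column changes it by at most $\|f\|_\infty$. By convexity,
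$$
 \Delta_p:=\Psi_n(s,Y,x+e_p)+\Psi_n(s,Y,x-e_p)-2\Psi_n(s,Y,x)\ge0.
$$

\begin{lem}\label{cavity}
Take a sequence of systems with fixed $\zeta_j$, with $r\to\infty$ and $x_p>0$, such that $(1+\Delta_p)/x_p\to0$ for each $p$. Along a subsequence the following hold for some $Q^*$ as above that vanishes on $[0,m)$.

{\rm(a)} Let $h_1,\dots,h_b$ be continuous, bounded above and of at most quadratic growth. Let $\vg_1,\dots,\vg_b$ be new standard normal vectors in the marks at depth one. Then
$$
 \E\log\Bigl\langle\exp\sum_ih_i(V^T\vg_i)\Bigr\rangle\to\sum_i\sP_{Q^*}(h_i),
$$
where $\sP_{Q^*}(h)$ is the limit of $\sP_Q(h)$ as paths $Q$ tend to $Q^*$ in $L^1$.

{\rm(b)} In the systems with one more column, $R_{12}$ converges in law to $Q^*(U_{12})$.
\end{lem}

\begin{proof}
Let $a=\E\inner{H_p}$ and $L_\pm=\log\inner{e^{\pm(H_p-a)}}$. Then $\E L_\pm\ge0$ by Jensen's inequality, $\E L_++\E L_-=\Delta_p$, and $\E|L_\pm-\E L_\pm|\le4\E|\log W|$ by \eqref{rpc}. Therefore
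$$
 \E\inner{|H_p-a|}\le\E\log(e^{L_+}+e^{L_-})\le\Delta_p+O(1).
$$
Integrating by parts in $\E\inner{\phi\,(H_p(\omega^1,V^1)-a)}$ gives \eqref{GG} with an error at most $\|\phi\|_\infty(\Delta_p+O(1))/x_p$. So synchronization applies to a subsequential limit of the overlap arrays. Since $R_{12}=0$ with probability at least $m$, we may take $Q^*=0$ on $[0,m)$.

Let $X$ be the average inside the logarithm in (a). It is bounded, and $\E(\log X)^2$ is bounded by Jensen's inequality, uniformly over all systems. By the Weierstrass theorem, $\E\log X$ is uniformly approximated by linear combinations of the moments $\E X^l$. Integrating out the $\vg_i$ expresses each moment as the expectation of a fixed continuous function of $(R_{\ell\ell'})_{\ell,\ell'\le l}$.

For a path $Q$, take its cascade and independent Gaussian fields $g_i^\omega\in\R^d$ with covariance $Q_{\omega\wedge\omega'}$. The same approximation applies to
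\begin{equation}\label{XQ}
 X_Q=\sum_\omega v_\omega\prod_i\E_g\exp h_i\bigl(g_i^\omega+(I-Q_k)^{1/2}g\bigr).
\end{equation}
Its moments are given by the same functions, evaluated at the array with off-diagonal blocks $Q(U_{\ell\ell'})$ and diagonal blocks $I$. By \eqref{rpc}, $\E\log X_Q=\sum_i\sP_Q(h_i)$. Letting $Q\to Q^*$ proves (a), including the existence of $\sP_{Q^*}$.

For (b), apply the same argument to
$$
 \E\frac{\inner{\phi(R_{12})e^{f_1+f_2}}}{\inner{e^{f_1}}^2},
$$
where $f_\ell$ is the term of the new column at the $\ell$th sample. The denominator is bounded away from $0$. For a path $Q$ the corresponding quantity equals $\E\phi(Q(U_{12}))$, by the invariance of the cascade.
\end{proof}

The next lemma bounds the system without columns.

\begin{lem}\label{field}
Fix a path $Q$ with $Q_k\prec I$ and use its grid for the system. Uniformly in $Y$,
$$
 \Psi_n(0,Y,0)\le n\sS(Q)-\frac n2\sum_j\tr\bigl(Y_j\bar Q(\zeta_j)\bigr)+O(\sqrt n)\Bigl(1+\sum_j\tr Y_j\Bigr).
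$$
\end{lem}

\begin{proof}
Let $X$ be a standard normal $n\times d$ matrix. For $B\succ0$ and any $G$,
$$
 \E\exp\bigl(\tr X^TG-\tfrac12\tr((B-I)X^TX)\bigr)=(\det B)^{-n/2}\exp\bigl(\tfrac12\tr GB^{-1}G^T\bigr).
$$
Write $X=VP$, where $P=(X^TX)^{1/2}$ is independent of the Haar matrix $V$. Restrict the expectation to the event $nI\preceq P^2\preceq(n+\sqrt n)I$, whose probability has a positive limit by the central limit theorem. On this event $\sqrt nP^{-1}$ is a convex combination of orthogonal matrices. Convexity and invariance then give $\int e^{\tr(VP)^TG}dV\ge\int e^{\sqrt n\tr V^TG}dV$. Hence
\begin{multline*}
 \log\int e^{\sqrt n\tr V^TG}dV\le\frac12\tr GB^{-1}G^T\\
 +\frac n2(\tr B-d-\log\det B)+\frac{\sqrt n}2\tr B+O(1).
\end{multline*}
Set $B_0=D_0^{-1}$ and $B_j=B_{j-1}+\zeta_jY_j$, and take $B=B_k$, $G=\sum G_j$. By \eqref{rpc} and \eqref{gauss}, it suffices to show that
$$
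 \Xi:=\tr B_k-d-\log\det B_k+\sum_j\frac1{\zeta_j}\log\frac{\det B_j}{\det B_{j-1}}-\sum_j\tr Y_j(I-\bar Q(\zeta_j))
$$
is at most $2\sS(Q)$. We have $I-\bar Q(\zeta_j)=D_j+\zeta_jQ_j=D_{j-1}+\zeta_jQ_{j-1}$, so the last sum equals
$$
 \tr B_kQ_k+\sum_j\zeta_j^{-1}(\tr B_jD_j-\tr B_{j-1}D_{j-1}).
$$
The numbers $\phi_j=\tr B_jD_j-d-\log\det B_jD_j$ are nonnegative, and $\phi_0=0$. Thus
$$
 \Xi-2\sS(Q)=\phi_k-\sum_{j=1}^k\frac{\phi_j-\phi_{j-1}}{\zeta_j}=-\sum_{j=1}^k\phi_j\Bigl(\frac1{\zeta_j}-\frac1{\zeta_{j+1}}\Bigr)\le0.\qedhere
$$
\end{proof}

Removing one dimension can be compared with adding a column whose potential is
$$
 \varphi_\ep(z)=-\frac d2\log\ep-\frac{1-\ep}{2\ep}|z|^2,\qquad0<\ep<1.
$$
Applying \eqref{gauss} in the variable $\sqrt{1-\ep}\,z$, starting from $D=\ep I$, we get
\begin{equation}\label{phiS}
 \sP_Q(\varphi_\ep)=-\sS((1-\ep)Q).
\end{equation}
Here the path is scaled as a function on $[0,1)$, so its terminal matrix remains $I$.

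\begin{lem}\label{dim}
For fixed $\ep$, uniformly in $s,r,x$,
$$
 \Psi_n(s,0,x)\le\Psi_{n+1}(s,0,x)+\E\log\inner{e^{\varphi_\ep(V^T\vg)}}+o(1),
$$
where the average refers to dimension $n+1$ and $\vg$ is a new standard normal vector at depth one.
\end{lem}

\begin{proof}
Work with a single copy $H(V)$ of the Hamiltonian on $\cV_{n+1}$. Let $\vh\in\R^{n+1}$ be rotation invariant with $|\vh|^2\sim\chi^2_{n+1-d}$, and let $V$ be uniform subject to $V^T\vh=0$. Then $Z'=\E[e^{H(V)}\mid H,\vh]$ has the law of the partition function in dimension $n$.

Given $V$, the vector $\vh$ is standard normal in the orthogonal complement of $V$. Let $\vh'$ be the sum of $\sqrt{1-\ep}\,\vh$ and an independent $N(0,\ep I)$ vector. Given $V$, it has density $e^{\varphi_\ep(V^T\cdot)}$ with respect to the standard normal law. Put
$$
 Z=\int e^HdV,\qquad\tilde Z=\int e^{H+\varphi_\ep(V^T\vg)}dV,\qquad L=\int e^{\varphi_\ep(V^T\vg)}dV.
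$$
Jensen's inequality, applied conditionally on $(H,\vh')$, gives $\E(Z')^m\le\E L^{1-m}\tilde Z^m$.

We have $\E L=1$, and $\E L^2\to1$ because independent Haar matrices are asymptotically orthogonal. Also $\tilde Z\le\ep^{-d/2}Z$, and $L$ is independent of $Z$. Hence $\E(Z')^m\le\E\tilde Z^m+o(1)\E Z^m$. Finally $\E\tilde Z^m\ge e^{m\E\varphi_\ep(g)}\E Z^m$ by Jensen's inequality. So $\E(Z')^m\le(1+o(1))\E\tilde Z^m$, which is the claim by \eqref{rpc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frac}]
{\em Upper bound.} Fix a path $Q$. By continuity we may assume $0\prec Q_k\prec I$. Let $0<\eta<1$, $Q'=(1-\eta)Q$ and $r=\lfloor n^{1/4}\rfloor$. Maximize
$$
 \Gamma=\Psi_n(s,Y,x)+\frac n2\sum_j\tr\bigl(Y_j\bar Q'(\zeta_j)\bigr)-s\bigl(\sP_{Q'}(f)+\eta\bigr)-2\sum_{p\le r}(x_p-r)^2
$$
over $s\in\{0,\dots,N\}$, $Y_j\succeq0$ and $x\in\R^r$. Since $\bar Q(\zeta_j)\succ0$, Lemma \ref{field} shows that for large $n$ the maximum is attained, and that $\Gamma\le n\sS(Q)+o(n)$ whenever $s=0$.

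Suppose that for infinitely many $n$ a maximizer has $s\ge1$. Maximality in $x$ and \eqref{dx} give $r\le x_p\le2r$ and $\Delta_p\le4$. The system with $s-1$ columns therefore has $\Delta_p\le4+4\|f\|_\infty$, and we apply Lemma \ref{cavity} to it. Maximality in $s$ and part (a) give
\begin{equation}\label{contra}
 \sP_{Q^*}(f)\ge\sP_{Q'}(f)+\eta.
\end{equation}
Maximality in $Y_j$ and \eqref{dY} give, in the system with $s$ columns,
$$
 \E\inner{z^TR_{12}z\,1_{\{\omega^1\wedge\omega^2\ge j\}}}\ge z^T\bar Q'(\zeta_j)z\qquad(z\in\R^d).
$$
The event here has probability $1-\zeta_j$. So the left side is at most the integral over $[\zeta_j,1]$ of the quantile function of $z^TR_{12}z$. By part (b), $z^T\bar Q^*(\zeta_j)z\ge z^T\bar Q'(\zeta_j)z$.

The function $z^T\bar Q^*z$ is concave, while $z^T\bar Q'z$ is affine between grid points. Both vanish at $1$ and are constant on $[0,m]$. Hence $\bar Q^*\succeq\bar Q'$ everywhere. Approximating $Q^*$ from above by paths and using Lemma \ref{mono}, we get $\sP_{Q^*}(f)\le\sP_{Q'}(f)$. This contradicts \eqref{contra}.

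So for large $n$ the maximum has $s=0$. Comparison with the point $(N,0,0)$ yields
$$
 \Psi_n(N,0,0)\le N(\sP_{Q'}(f)+\eta)+n\sS(Q)+o(n).
$$
Let $\eta\to0$.

{\em Lower bound.} Take $k=1$ and $Y=0$, drop $Y$ from the notation, and extend $\Psi_n(s,x)$ to real $s$ by linear interpolation. Put
$$
 \ell_*=\liminf_n\frac{\Psi_n(\lambda n,0)}n,\qquad
 \Theta_n(x)=\Psi_{n+1}(\lambda n+\lambda,x)-\Psi_n(\lambda n,x).
$$
Replacing $\lambda n$ by $N$ does not change $\ell_*$. By Lemma \ref{dim} with $\ep=1/2$, $\Theta_n$ is bounded below uniformly in $n,r,x$.

For each $r$, telescoping gives an $n\ge r$ such that the average of $\Theta_n$ over $[r,2r]^r$ is at most $\ell_*+1/r$. Consider the system in dimension $n+1$ with $s_0=\lfloor\lambda n\rfloor$ columns. By convexity, $\Delta_p$ is at most the increment of $\partial_{x_p}\Psi_{n+1}$ from $x-e_p$ to $x+e_p$. By \eqref{dx}, its average over $[r,2r]^r$ is at most $r^{-1}\int_{2r-1}^{2r+1}2t\,dt=8$. Hence some $x\in[r,2r]^r$ satisfies
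$$
 \Theta_n(x)+r^{-1/2}\sum_{p\le r}2^{-p}\Delta_p\le\ell_*+9r^{-1/2}.
$$
In particular $\Delta_p=O(2^p\sqrt r)$, so Lemma \ref{cavity} applies as $r\to\infty$. Together with Lemma \ref{dim} it gives, for each fixed integer $b\ge0$,
\begin{align*}
 \Psi_{n+1}(s_0+b,x)-\Psi_{n+1}(s_0,x)&=b\,\sP_{Q^*}(f)+o(1),\\
 \Psi_n(s_0+b,x)-\Psi_{n+1}(s_0,x)&\le b\,\sP_{Q^*}(f)+\sP_{Q^*}(\varphi_\ep)+o(1).
\end{align*}
Interpolating and subtracting, we obtain $\ell_*\ge\lambda\sP_{Q^*}(f)-\sP_{Q^*}(\varphi_\ep)$. By \eqref{phiS}, the right side is a limit of numbers $\lambda\sP_Q(f)+\sS((1-\ep)Q)$. By Lemma \ref{mono}, each of these is at least the infimum in the theorem minus $O(\ep)$. Let $\ep\to0$.
\end{proof}

\section{Gaussian Frames as NERFs: The Failure Exponent}

We first prove a version of Theorem \ref{main} for bounded functions, and then remove the bound. Let $\Omega_L=\{\sigma_1(A)^2\le Ln\}$. By the standard estimate \cite{V}
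\begin{equation}\label{norm}
 \Prob\bigl(\sigma_1(A)>\sqrt N+\sqrt n+t\bigr)\le e^{-t^2/2},
\end{equation}
the exponential decay rate of $\Prob(\Omega_L^c)$ tends to infinity with $L$.

Given functions $u_1,\dots,u_l$ on $\R^d$ and $y\in\R^l$, let $E_n(y)$ be the event that some $S$ of size $K$ and some $V\in\cV_n$ satisfy
$$
 \frac1n\sum_{i\in S}u_r(V^T\va_i)\ge y_r\qquad(1\le r\le l).
$$
Put $u_s=\sum_rs_ru_r$ for $s\in\R^l$, and
$$
 \cI(y)=\sup_{s\in[0,\infty)^l}\{s\cdot y-\Lambda(u_s)\}.
$$
This function is convex and lower semicontinuous. It is nonnegative because $\Lambda(0)=0$. We write $y-\ep$ for the vector with coordinates $y_r-\ep$.

\begin{prop}\label{bounded}
If the $u_r$ are bounded and Lipschitz, then for every $\ep>0$,
$$
 \limsup_n\frac1n\log\Prob(E_n(y))\le-\cI(y)\le\liminf_n\frac1n\log\Prob(E_n(y-\ep)).
$$
\end{prop}

\begin{proof}
{\em Upper bound.} Fix $s,t,\pi$, let $f=(u_s-t)_+$, and let $\theta$ be large. On $E_n(y)$ the maximum of $\sum_{i\le N}f(V^T\va_i)$ is at least $ns\cdot y-Kt$. On $\Omega_L$ this sum is $O_L(n)$-Lipschitz in $V$ for the Frobenius norm. A ball of radius $1/\theta$ in $\cV_n$ has measure $e^{-O(n\log\theta)}$, by the volume bound for covering numbers and transitivity. So on $E_n(y)\cap\Omega_L$,
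$$
 \theta^{-1}\log Z_n(\theta f)\ge ns\cdot y-Kt-O_L(n\theta^{-1}\log\theta).
$$
Apply Markov's inequality and Theorem \ref{frac} with $m=1/\theta$. Use the path with $\zeta_j=\gamma_j/\theta$ and $Q_j-Q_{j-1}=B\Sigma_jB$ for $j\le k$, where $B=(I-C/\theta)^{1/2}$. Its last increment is $C/\theta$, and $T_{\theta,C/\theta}f\to f^C$ by Laplace's method. Hence $\theta^{-1}\sP_Q(\theta f)\to\cP_\pi(f)$ and $\theta^{-1}\sS(Q)\to\cS_\pi$. Let $\theta\to\infty$, then $L\to\infty$, and optimize over $s,t,\pi$.

{\em Lower bound.} We may assume $\cI(y)<\infty$. Fix $\tau>\cI(y)$ and $M\ge\max_r\|u_r\|_\infty$. For a set $S$ of {\em any} size define $U=U(S,V)\in\R^{2l}$ by
$$
 U_{r,\pm}=\frac1n\sum_{i\in S}u_r(V^T\va_i)-y_r\pm M\Bigl(\kappa-\frac{|S|}n\Bigr).
$$
If all coordinates of some $U(S,V)$ are at least $-\ep/2$ and $n$ is large, then $E_n(y-\ep)$ holds. Indeed, the last term pays for adding or deleting indices until $|S|=K$. For $w\in\R^{2l}$ put $s_r=w_{r,+}+w_{r,-}$, $t=M\sum_r(w_{r,+}-w_{r,-})$ and
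$$
 W_n(w)=\sum_S\int e^{nw\cdot U}dV=e^{n(\kappa t-s\cdot y)}Z_n\bigl(\log(1+e^{u_s-t})\bigr).
$$
By Theorem \ref{frac} the limit $\psi(m,w)=\lim(mn)^{-1}\log\E W_n(w)^m$ exists for $0<m<1$.

{\em Step 1: differentiability.} By H\"older's inequality, $\psi$ is convex in $w$ and $m\psi$ is convex in $m$. Since $U$ is bounded, $\psi$ is Lipschitz in $w$ uniformly in $m$. So $\psi$ is jointly continuous, and $\psi(m,0)=\lambda\log2$.

By the representation \eqref{XQ}, the Hessian of $\sP_Q(\log(1+e^{u_s-t}))$ in $w$ is an expected covariance matrix of bounded variables. It is therefore bounded uniformly in $Q$. As an infimum of such functions, $\psi$ is semiconcave in $w$. Being also convex, it is differentiable. For $\theta>0$ let
$$
 \chi(m,\theta)=\min\Bigl\{\psi(m,\theta w):w\ge0,\ \sum_iw_i=1\Bigr\}.
$$
This function is semiconcave in $\theta$ for the same reason. It is convex in $\theta$ as a partial minimum of a convex function. So $b(m)=\partial_\theta\chi(m,\theta)$ exists. It is continuous in $m$, since pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of derivatives.

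Let $w\ge0$ have sum $\theta$ and satisfy $\psi(m,w)=\chi(m,\theta)$. Comparing $\psi$ with $\chi$ along the coordinate directions and along the ray through $w$ gives
$$
 \partial_i\psi(m,w)\ge b(m)\ \text{ for all }i,\qquad w\cdot\nabla\psi(m,w)=\theta b(m).
$$

{\em Step 2: a probability bound.} Let $W'$ be the part of $W_n(w)$ on which $\|U-\nabla\psi\|_\infty\le\eta$. For $h>0$,
$$
 W_n(w)-W'\le\sum_{i,\pm}e^{-nh(\eta\pm\partial_i\psi)}W_n(w\pm he_i).
$$
Take $h$ small. Differentiability and the subadditivity of $x^m$ give $\E(W')^m=e^{mn\chi+o(n)}$. Now $W'\le2^Ne^{n\theta(b(m)+\eta)}$, and $W'=0$ unless some $U(S,V)$ has all coordinates at least $b(m)-\eta$. Let $\eta\to0$ and put
$$
 c(m)=m\bigl(\theta b(m)+\lambda\log2-\chi(m,\theta)\bigr).
$$
We conclude that $c(m)\ge0$, and that
\begin{equation}\label{prob}
 b(m)>-\ep/2\quad\Longrightarrow\quad\liminf_n\frac1n\log\Prob(E_n(y-\ep))\ge-c(m).
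\end{equation}

{\em Step 3: comparison with $\cI$.} For the same $w$, the function $f=(u_s-t)_+$ is $O(\theta)$-Lipschitz. Given a path $Q$ with $Q_k\prec I$, form a scheme with $k+1$ levels by taking $\gamma_j=\zeta_j/m$, $\Sigma_j=Q_j-Q_{j-1}$ and $C=(m\theta^2)^{-1}I$. Then $(mf)^C\le mf+O(m)$, so $\cP_\pi(mf)\le m\sP_Q(f)+O(m)$.

With the matrices $D_j$ of the path, the numbers $h_j=\log\det(I+\theta^{-2}D_j^{-1})$ increase with $j$. Also $D_0\succeq mI$. Hence
$$
 \frac{\cS_\pi}m-\sS(Q)=\sum_{j=1}^k\frac{h_{j-1}-h_j}{2\zeta_j}+\frac{h_k}2+d\log\theta
 \le\frac{h_0}2+d\log\theta\le\frac d{2m\theta^2}+d\log\theta .
$$
Use this scheme and the threshold $mt$ in $\Lambda(u_{ms})$, and note that $f\le\log(1+e^{u_s-t})$. Taking the infimum over $Q$ gives
$$
 m\chi(m,\theta)\ge\Lambda(u_{ms})-ms\cdot y-\tfrac d2\theta^{-2}-O(m\log\theta).
$$
The first two terms on the right sum to at least $-\cI(y)$. So for large $\theta$ we have $\chi(m,\theta)\ge-\tau/m-O(\log\theta)$, uniformly in $m$.

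The function $c$ is continuous and tends to $0$ as $m\to0$. Either $c(m)=\tau$ for some $m\le1/2$, or $0\le c(1/2)<\tau$. In both cases some $m$ satisfies $c(m)\le\tau$ and $c(m)/m\ge\tau/m-2\tau$. For this $m$,
$$
 \theta b(m)=\chi(m,\theta)+c(m)/m-\lambda\log2\ge-O(\log\theta).
$$
Thus \eqref{prob} applies when $\theta$ is large. Let $\tau\downarrow\cI(y)$.
\end{proof}

From now on $d=l=2$, $u_1=x_1^2$ and $u_2=-x_2^2$. The cases with $d=l=1$ are obtained by deleting one coordinate from the statements and proofs. Let $E_n^M$ and $\cI^M$ be the event and the rate associated with
$$
 u_1^M=\min(x_1^2,M),\qquad u_2^M=-\min(x_2^2,M^2).
$$
A single column can contribute an amount of order one to $\sigma_1(F_S)^2$, so this truncation is not negligible for a fixed matrix. We handle it by spreading the large coefficients with a random rotation.

\begin{lem}\label{events}
Fix $L,\ep>0$ and $0<\eta<1$. If $M$ is large enough, then for all large $n$,
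\begin{gather*}
 E_n^M(y)\cap\Omega_L\subseteq E_n(y-\ep),\\
 \Prob(E_n(y)\cap\Omega_L)\le2\binom N{\lceil\eta n\rceil}\Prob(E_n^M(y-\ep)).
\end{gather*}
\end{lem}

\begin{proof}
Let $S$ and $V=[\vv_1,\vv_2]$ witness $E_n^M(y)$. On $\Omega_L$, at most $Ln/M^2\le N-K$ indices have $\inner{\va_i,\vv_2}^2>M^2$. Replace those in $S$ by indices outside $S$ without this property. The sum of $u_2^M$ does not decrease and now equals the sum of $u_2$. The sum of $u_1^M$ drops by at most $Ln/M$. This proves the inclusion.

For $S_0$ of size $\lceil\eta n\rceil$, let $E(S_0)$ be the event that $\Omega_L$ holds and $E_n(y)$ has a witness with $S\supseteq S_0$ and $\inner{\va_i,\vv_1}^2\le L/\eta$ on $S\setminus S_0$. These events cover $E_n(y)\cap\Omega_L$. Multiply $A_{S_0}$ on the right by an independent Haar orthogonal matrix. This preserves the law of $A$.

Fix $A\in E(S_0)$ and such a witness. The rotation leaves both sums $\sum_{i\in S}\inner{\va_i,\vv_r}^2$ unchanged. It makes $(\inner{\va_i,\vv_1})_{i\in S_0}$ uniform on a sphere of radius at most $\sqrt{Ln}$. For $M\ge L/\eta$, the expected loss from truncating $u_1$ is therefore at most
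$$
 \frac1M\sum_{i\in S_0}\E\inner{\va_i,\vv_1}^4\le\frac{3L^2n}{\eta M}.
$$
Also $u_2^M\ge u_2$. So for large $M$ the rotated matrix lies in $E_n^M(y-\ep)$ with conditional probability at least $1/2$. Hence $\Prob(E(S_0))\le2\Prob(E_n^M(y-\ep))$, and we sum over $S_0$.
\end{proof}

\begin{lem}\label{rates}
For all $y$ and $\ep>0$,
$$
 \liminf_{M\to\infty}\cI^M(y)\ge\cI(y),\qquad\limsup_{M\to\infty}\cI^M(y-\ep)\le\max\{\cI(y),\ep\}.
$$
\end{lem}

\begin{proof}
For fixed $s\ge0$ and $t$ we have $(u_s^M-t)_+\le(u_s-t)_+$ when $M$ is large. This proves the first claim.

For the second we use three properties of a scheme:
\begin{gather}
 \cP_\pi(f)\ge\E f(g+z)-\tfrac12z^TD_0^{-1}z\qquad(z\in\R^d),\label{shift}\\
 e^{\cP_\pi(\max(f,h))}\le e^{\cP_\pi(f)}+e^{\cP_\pi(h)},\label{mink}\\
 \cP_\pi\bigl(\tfrac{1-\eta}2x^TD_0^{-1}x\bigr)\le\tfrac d2\log(1/\eta)\qquad(0<\eta<1).\label{quad}
\end{gather}
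For \eqref{shift}, shift the $j$th Gaussian increment by $\gamma_j\Sigma_jD_0^{-1}z$, apply Jensen's inequality, and use the displacement $CD_0^{-1}z$ in $f^C$. Inequality \eqref{mink} is the triangle inequality, since $e^{\cP_\pi(f)}$ is an iterated norm of $e^{f^C}$ with exponents $\gamma_j\ge1$. For \eqref{quad}, put $B=D_0/(1-\eta)$. By \eqref{gauss} the left side equals
$$
 \sum_j\frac1{2\gamma_j}\log\frac{\det(B-D_j)}{\det(B-D_{j-1})}\le\frac12\log\frac{\det B}{\det(B-D_0)}.
$$

Now let $s,t,\pi$ depend on $M$. Put $f=(u_s^M-t)_+$ and $|s|=s_1+s_2$, and suppose that
$$
 v:=s\cdot y-\ep|s|-\kappa t-\lambda\cP_\pi(f)-\cS_\pi\ge\ep .
$$
It suffices to show that $v\le\cI(y)+o(1)$ as $M\to\infty$. We have $\cS_\pi\ge0$, and $\cP_\pi(f)\ge\max(0,-|s|-t)$ by \eqref{shift}. Since $0<\kappa<\lambda$, it follows that $|t|$, $\cP_\pi(f)$ and $v$ are $O(|s|)$, with constants independent of $M$. In particular $|s|$ is bounded away from zero.

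Fix a small $\eta>0$. Let $s_1'=(s_1-2\eta|s|)_+$ and $\tilde f=(1-\eta)(s_1'x_1^2-s_2x_2^2-t)_+$. We claim that
\begin{equation}\label{claim}
 \cP_\pi(\tilde f)\le\cP_\pi(f)+o(1).
\end{equation}
If $s_1'=0$, then $\tilde f\le f$. Otherwise we first show that, for large $M$,
$$
 (s_1-\eta|s|)z_1^2-s_2z_2^2\le\tfrac12z^TD_0^{-1}z\qquad\text{for all }z.
$$
A vector violating this can be scaled so that $z_1^2=M/2$. For large $M$ we have $\E u_1^M(g+z)\ge M/2$, so \eqref{shift} would give $\cP_\pi(f)\ge\eta|s|M/2-s_2-t$. This contradicts $\cP_\pi(f)=O(|s|)$.

Treating $x_1^2\le M$ and $x_1^2>M$ separately, we now get
$$
 \tilde f\le\max\Bigl\{f,\ \tfrac{1-\eta}2x^TD_0^{-1}x-(1-\eta)(\eta|s|M+t)\Bigr\}.
$$
Since $\eta|s|M+t\to\infty$ and $\cP_\pi(f)\ge0$, inequalities \eqref{mink} and \eqref{quad} prove \eqref{claim}.

Finally use $(1-\eta)(s_1',s_2)$, $(1-\eta)t$ and $\pi$ in the definition of $\cI(y)$. This gives $\cI(y)\ge v+\ep|s|-O(\eta|s|)-o(1)$, which is at least $v-o(1)$ if $\eta$ was chosen small enough.
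\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Combine the probability bound in Lemma \ref{events} with Proposition \ref{bounded} and the first part of Lemma \ref{rates}. Let $M\to\infty$, then $\eta,\ep\to0$, then $L\to\infty$. By lower semicontinuity,
$$
 \limsup_n\frac1n\log\Prob(E_n(y))\le-\cI(y).
$$
If $y_2<0$, a single fixed pair $(S,V)$ shows that $\Prob(E_n(y))\ge e^{-O(n)}$. So the convex function $\cI$ is finite, and hence continuous, on $\{y_2<0\}$.

For such $y$ and small $\ep$, choose $L$ so that $\Prob(\Omega_L^c)\le e^{-(\cI(y)+1)n}$ for large $n$. For large $M$, Lemma \ref{events} gives
$$
 \Prob(E_n(y-3\ep))\ge\Prob(E_n^M(y-2\ep))-\Prob(\Omega_L^c).
$$
Proposition \ref{bounded} and the second part of Lemma \ref{rates} then yield
$$
 \liminf_n\frac1n\log\Prob(E_n(y-3\ep))\ge-\cI(y)-2\ep .
$$
Replace $y$ by $y+3\ep$ and use continuity. We obtain $\Prob(E_n(y))=e^{-n\cI(y)+o(n)}$.

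The extreme left singular vectors of $F_S$ can be chosen orthonormal. Thus $E_n(\beta^2,-\alpha^2)$ is the third event in the theorem, and $\cI(\beta^2,-\alpha^2)=J(\alpha,\beta)$. The two cases with $d=1$ give $J_-$ and $J_+$.
\end{proof}

Before proving the corollary we record what the simplest scheme gives. With $d=k=1$ and $C=c$, for all $s,c>0$ and $t\in\R$,
\begin{equation}\label{one}
 J_-(\alpha)\ge-s\alpha^2-\kappa t-\frac12\log\Bigl(1+\frac1c\Bigr)-\lambda\log\E\max\bigl\{1,e^{-t-sg^2/(1+2sc)}\bigr\}.
\end{equation}
Let $\delta=\kappa-1$ and $h=\lambda\log\lambda-\kappa\log\kappa-(\lambda-\kappa)\log(\lambda-\kappa)$. Bound the maximum by the sum, optimize over $t$, and take $s=\delta/(2\alpha^2)$ and $2sc=1/\delta$. With $z=\delta^2/(\kappa\alpha^2)$ this gives
\begin{equation}\label{explicit}
\begin{split}
 J_-(\alpha)&\ge-\frac\delta2+\frac\kappa2\log(1+z)-\frac12\log(1+\kappa z)-h\\
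 &\ge\delta\log\frac\delta\alpha-\frac\delta2-\frac\kappa2\log\kappa-h .
\end{split}
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The function $J_-$ is nonincreasing and convex in $\alpha^2$, and it tends to infinity as $\alpha\to0$ by \eqref{explicit}. The function $J_+$ is nondecreasing and convex in $\beta^2$, and it tends to infinity with $\beta$ by \eqref{norm}. The law of large numbers for one fixed set and one fixed direction shows that $J_-(\alpha)=0$ for $\alpha^2>\kappa$ and $J_+(\beta)=0$ for $\beta^2<\kappa$. So both functions are strictly monotone where positive, and $\alpha_\tau,\beta_\tau$ exist and are unique. By Theorem \ref{main} and continuity, $F$ fails to be a $(K,\alpha,\beta)$-NERF with probability
$$
 \exp\bigl(-n\min\{J_-(\alpha),J_+(\beta)\}+o(n)\bigr).
$$
Both assertions follow.

(b) Theorem \ref{main} gives $J(\alpha,\beta)\ge\max\{J_-(\alpha),J_+(\beta)\}$, so the minimum is attained. The lower bound on the probability is immediate. For the upper bound, outside an event with arbitrarily large decay rate, all the $\sigma_n(F_S)$ lie in a fixed compact subinterval of $(0,\infty)$. Divide it into short intervals $[a_i,a_{i+1}]$. If $\Cond_K(F)\ge\rho$, then $\sigma_n(F_S)\le a_{i+1}$ and $\sigma_1(F_S)\ge\rho a_i$ for some $S$ and $i$. Apply Theorem \ref{main} and refine the partition, using the continuity of $J$.

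(c) On the zero set of $J$, $\alpha$ is bounded away from zero and $\beta$ is bounded above. So the supremum is finite. For any larger $\rho$ the rate in (b) is positive, and the Borel--Cantelli lemma gives the upper bound on the limit.

Conversely, suppose $J(\alpha,\beta)=0$, and put
$$
 X=\max_{|S|=K}\min\{\alpha-\sigma_n(F_S),\ \sigma_1(F_S)-\beta\}.
$$
Then $\Prob(X\ge0)=e^{-o(n)}$, and $X$ is an $n^{-1/2}$-Lipschitz function of $A$. Gaussian concentration gives first $\E X\ge-o(1)$, and then $\liminf X\ge0$ almost surely. Hence $\liminf\Cond_K(F)\ge\beta/\alpha$ almost surely.
\end{proof}

\noindent{\bf Example.} From \eqref{explicit} and \eqref{norm},
$$
 \alpha_\tau\ge\delta\,e^{-1/2}\kappa^{-\kappa/(2\delta)}e^{-(\tau+h)/\delta},\qquad
 \beta_\tau\le1+\sqrt\lambda+\sqrt{2\tau}.
$$
Take $K=2n$, $N=4n$ and $\tau=1/4$, so that half of the data are erased. Then $\alpha_\tau>0.0147$ and $\beta_\tau<3.71$, so $\beta_\tau/\alpha_\tau<253$. The bound reported for these parameters in \cite[Example 1]{W} is $10232$. Our figure is itself only a crude bound: replacing the maximum by a sum in \eqref{one} amounts to a union bound over $S$. By Theorem \ref{main}, keeping the maximum and optimizing over all schemes recovers the exact constants.

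\end{document}
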